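\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vPhi}{\boldsymbol{\Phi}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cum}{\mathrm{Cum}}
\newcommand{\sign}{\mathrm{Sign}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A short proof of the variance formulas for compressed correlation estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors can estimate the correlation of their signals from $M$ random linear combinations of $N$ samples. Zebadua, Amblard, Moisan and Michel obtained the variance of this estimator for matrices with independent and identically distributed entries, both exactly and in the limit at a fixed compression rate. We give a short, self-contained proof of their result under the same hypotheses. The variance is affine in $1/M$, so only one row of the matrix has to be treated. For one row, the square of the estimator is a coefficient of a fourth power, whose mean follows from the binomial theorem. The usual sum over four indices never appears. The same reduction gives the variance under subsampling without replacement, which those authors analyzed separately. It also applies after one-bit quantization, where it gives the asymptotic variance for Gaussian matrices and signals.
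\end{abstract}

\section{Motivation and overview}

\IEEEPARstart{A}{} battery-powered sensor that monitors a building spends much of its energy on transmission. When the aim is to estimate a correlation with a neighboring sensor, it can send a few random projections of its record instead of the record itself. Zebadua, Amblard, Moisan and Michel \cite{ZAMM} calculated what this saving costs in variance. They concluded that, for signals far from white noise, $M$ projections can be worth more than $M$ consecutive samples. The purpose of this paper is to prove their variance formulas more simply.

\subsection{Constraints}

No statement in \cite{ZAMM} is labeled as a theorem. We take its main result to be the exact variance of the compressed estimator (Equations (4) and (7) there), with the bounds and the fixed-rate limit that follow from it. We also prove its formulas for subsampling without replacement.

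The full generality is kept. The signals need not be Gaussian. The entries of the matrix may be skewed or very sparse, and their law may depend on $N$. The proof quotes no formula for quadratic forms and no property of joint cumulants.

\subsection{Solutions explored}

For fixed vectors, the variance of a projected inner product goes back to \cite{AMS,AGMS} for random signs and to \cite{LHC} for sparse matrices. We know of three ways to obtain it for general entries.

The first is to expand the square as a sum over four indices, list the ways in which the indices can coincide, and complete the resulting off-diagonal sums. This is the method of \cite{ZAMM}, and it remains in use for related sketches, {\it e.g.}, in \cite{WKF}. The second is to use the variance of a quadratic form in independent variables \cite{SL}, familiar from trace estimation \cite{Hutch}. Quoting that formula only moves the work elsewhere. Its short proof checks that the monomials of degree two are uncorrelated, according to how they overlap, and the off-diagonal sums must again be completed. The third is to use joint cumulants \cite{Bril,McC}. This is brief once their multilinearity and their vanishing on independent blocks have been established.

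Our argument is closest to the third, but it needs only the fourth cumulant of a {\em single} random variable. The additivity of that quantity, well known in independent component analysis \cite{HO}, is checked in one line. For subsampling, \cite{ZAMM} uses inclusion probabilities and the law of total covariance. We use instead the classical device of letting the sample be the whole population; see, {\it e.g.}, \cite{Pit}. Both ingredients are thus old, as is polarization. The contribution lies in combining them so that nothing else is required.

\subsection{Overview}

Every compressed estimator considered here is an average of $M$ exchangeable terms, one for each row. For a fixed law of the normalized rows, its variance is therefore affine in $1/M$, and two values determine it. One of them is the variance of the uncompressed estimator. It is reached at $1/M=0$ for independent rows, and at $M=N$ for sampling without replacement. The other is the value at $M=1$.

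For $M=1$, the estimator is a product $XY$ of two scalars, and
\[
6\,(XY)^2=\mbox{the coefficient of $s^2$ in }(X+sY)^4 .
\]
Given the signals, $X+sY$ is a sum of independent terms, so its fourth moment is immediate. This is the whole argument.

\subsection{Organization}

Section \ref{est:sec} states the results of \cite{ZAMM} and corrects two side formulas given there. Section \ref{quant:sec} states what the method gives after quantization. All proofs are collected in Section \ref{proof:sec}. The main result is proved in Sections \ref{rows:ssec} and \ref{mat:ssec}.

\section{Estimation of the correlation}
\label{est:sec}

\subsection{Estimators}

The signals $x(t)$ and $y(t)$, $t\in\Z$, are real, centered and jointly stationary, with finite fourth moments. In this section, stationarity of the moments up to order four is enough. We write $\Gamma_{xy}(k)=\E[x(0)y(k)]$, fix a lag $\tau$, and set
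\[
\Gamma=\Gamma_{xy}(\tau),\qquad P=\Gamma_{xx}(0)\Gamma_{yy}(0),\qquad x_i=x(i),\qquad y_i=y(i+\tau).
\]
The records are $\vx=(x_1,\ldots,x_N)^\top$ and $\vy=(y_1,\ldots,y_N)^\top$. Their empirical correlation and empirical powers are
\[
c_N=\frac{\vx^\top\vy}{N},\qquad p=\frac{\|\vx\|_2^2}{N},\qquad q=\frac{\|\vy\|_2^2}{N}.
\]

Let $\vPhi$ be an $M\times N$ matrix, $M\le N$, independent of the signals. Its entries are independent and identically distributed (i.i.d.) copies of a centered variable $\varphi$ with a finite fourth moment. The compressed estimator and the compression rate are
\[
C_N=(\vPhi\vx)^\top(\vPhi\vy),\qquad \alpha=N/M .
\]
For any centered variable $W$, we write $\cum_4[W]=\E[W^4]-3\E[W^2]^2$.

Two covariance functions enter the results:
\[
f(k)=\cov[x_0y_0,\,x_ky_k],\qquad g(k)=\cov[x_0^2,\,y_k^2].
\]
They are the functions $f^\tau_{xy}$ and $g^\tau_{xy}$ of \cite{ZAMM}. Indeed, by the definition of the joint cumulant $C_{xyxy}(a,b,c)$ of $x(0),y(a),x(b),y(c)$,
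\begin{align}
f(k)&=C_{xyxy}(\tau,k,\tau+k)+\Gamma_{xy}(\tau+k)\Gamma_{xy}(\tau-k)+\Gamma_{xx}(k)\Gamma_{yy}(k),\nonumber\\
g(k)&=C_{xyxy}(\tau+k,0,\tau+k)+2\Gamma_{xy}(\tau+k)^2. \label{dict:eq}
\end{align}
Finally, for any function $u$ on $\Z$, we set
\[
T_N[u]=\frac1{N^2}\sum_{i,j=1}^N u(j-i)=\frac1N\sum_{|k|<N}\Big(1-\frac{|k|}{N}\Big)u(k).
\]

\subsection{Statistics of the estimators}

The mean is $\E[C_N]=MN\,\E[\varphi^2]\,\Gamma$. From now on we impose $\E[\varphi^2]=1/(MN)$, which makes $C_N$ unbiased. The main result of \cite{ZAMM} is that, for all $M$ and $N$,
\begin{equation}
\var[C_N]=\var[c_N]+\frac{\E[pq]+\E[c_N^2]}{M}+M\,\cum_4[\varphi]\sum_{i=1}^N\E[x_i^2y_i^2].
\label{main:eq}
\end{equation}
In particular,
\begin{equation}
\var[C_N]-\var[c_N]\le\frac{2\,\E[pq]}{M}+M\,\cum_4[\varphi]\sum_{i=1}^N\E[x_i^2y_i^2].
\label{bound:eq}
\end{equation}
Here $\E[pq]$ is bounded uniformly in $N$, and the last term can be dropped when $\cum_4[\varphi]\le0$. In terms of the covariance functions, $\var[c_N]=T_N[f]$ and
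\begin{equation}
\var[C_N]=\Big(1+\frac1M\Big)T_N[f]+\frac{P+\Gamma^2+T_N[g]}{M}+MN\,\cum_4[\varphi]\,\big(P+g(0)\big).
\label{lag:eq}
\end{equation}

\subsection{Limit at a fixed compression rate}

Assume that $f$ and $g$ are absolutely summable. By (\ref{dict:eq}), this holds under the hypothesis of \cite{ZAMM} that the correlation and cumulant functions are absolutely summable. Let $N\to\infty$ with $\alpha$ fixed, and suppose that $MN^2\cum_4[\varphi]\to c_{4,\varphi}$. With $v=\sum_{k\in\Z}f(k)$, we have $N\var[c_N]\to v$, $N\var[c_M]\to\alpha v$, and
\begin{equation}
N\var[C_N]\longrightarrow v+\alpha\,(P+\Gamma^2)+c_{4,\varphi}\,\big(P+g(0)\big).
\label{limit:eq}
\end{equation}
Compression thus has a smaller asymptotic variance than the use of $M$ consecutive samples exactly when this limit is less than $\alpha v$.

\subsection{The case of subsampling}

Let $N\ge2$. Let $\cC_M$ be the average of $M$ of the products $x_iy_i$, drawn uniformly without replacement and independently of the signals. Let $\cC'_M$ be the analogous average with replacement. Both are unbiased, and
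\begin{align}
\var[\cC_M]&=\var[c_N]+\frac{\alpha-1}{N-1}\big(f(0)-\var[c_N]\big),\label{wor:eq}\\
\var[\cC'_M]&=\var[c_N]+\frac1M\big(f(0)-\var[c_N]\big).\label{wr:eq}
\end{align}
Equation (\ref{wor:eq}) is from \cite{ZAMM}. When $f$ is absolutely summable, $N$ times these variances tend to $v+(\alpha-1)f(0)$ and $v+\alpha f(0)$, respectively.

\subsection{Discussion}

Two side formulas in the arXiv text of \cite{ZAMM} need correction. Neither affects (\ref{main:eq})--(\ref{wor:eq}).
\begin{itemize}
\item Sampling with replacement is treated there as a case of (\ref{limit:eq}), which gives the limit $v+\alpha(f(0)+2\Gamma^2+P)$. However, a matrix with exactly one nonzero entry in each row (or in each column) has dependent entries, so (\ref{limit:eq}) does not apply to it. The correct formula is (\ref{wr:eq}). As a check, let $x=y$ be i.i.d.\ fair signs and let $\tau=0$. Then $\cC'_M=1$, so the limit is $0$ and not $3\alpha$.
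\item For Gaussian signals, write $\rho_{xx},\rho_{yy},\rho_{xy}$ for the normalized correlations, and set
\[
\rho=\rho_{xy}(\tau),\qquad S=\sum_{k\ge1}\big(\rho_{xy}(\tau+k)\rho_{xy}(\tau-k)+\rho_{xx}(k)\rho_{yy}(k)\big).
\]
By (\ref{dict:eq}), $v=P(1+\rho^2+2S)$ and $g(0)=2P\rho^2$. The limit (\ref{limit:eq}) is therefore less than $\alpha v$ if and only if
\[
2(\alpha-1)S>1+c_{4,\varphi}+\rho^2(1+2c_{4,\varphi}).
\]
Equation (9) of \cite{ZAMM} has $1-2c_{4,\varphi}$ as the last factor, although the AR(1) threshold given there agrees with the plus sign.
\end{itemize}

\section{One-bit estimates}
\label{quant:sec}

Let $\sign(z)$ be $1$ for $z\ge0$ and $-1$ otherwise, applied to each entry of a vector. Let $c^q_N$ and $\cC^q_M$ be the versions of $c_N$ and $\cC_M$ computed from $\sign(\vx)$ and $\sign(\vy)$. As found in \cite{ZAMM}, they have the same mean, and
\begin{equation}
\var[\cC^q_M]=\var[c^q_N]+\frac{\alpha-1}{N-1}\big(1-\E[c^q_N]^2-\var[c^q_N]\big).
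\label{qwor:eq}
\end{equation}

The variance of $C^q_N=M^{-1}\sign(\vPhi\vx)^\top\sign(\vPhi\vy)$ was studied in \cite{ZAMM} only by simulation. The reduction to one row also applies to it. Suppose that $\varphi$ is Gaussian and that $pq>0$ almost surely. Then
\begin{equation}
\E[C^q_N]=\E[h_N],\qquad \var[C^q_N]=\var[h_N]+\frac{1-\E[h_N^2]}{M},\qquad
\mbox{where } h_N=\frac2\pi\arcsin\frac{c_N}{\sqrt{pq}} .
\label{q:eq}
\end{equation}
For deterministic records, this is the random hyperplane identity of \cite{GW,Cha}.

Suppose in addition that the signals are jointly Gaussian, with unit variances and absolutely summable correlation functions, and that $\rho=\Gamma_{xy}(\tau)$ satisfies $|\rho|<1$. Set $m=\frac2\pi\arcsin\rho$ and $u_i=x_iy_i-\frac\rho2(x_i^2+y_i^2)$. Then $\E[C^q_N]=m+O(1/N)$ and, at a fixed rate $\alpha$,
\begin{equation}
N\var[C^q_N]\longrightarrow\alpha\,(1-m^2)+\frac{4}{\pi^2(1-\rho^2)}\sum_{k\in\Z}\cov[u_0,u_k].
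\label{qlimit:eq}
\end{equation}
The sum is Bartlett's asymptotic variance of the sample correlation coefficient \cite{Bar}. No four-dimensional orthant probability is involved.

\section{Concluding remarks}

The variance formulas of \cite{ZAMM} follow from two elementary facts: the variance of an exchangeable average is affine in $1/M$, and the scalar fourth cumulant is additive. The order in which they are used matters. With several rows, polarizing $\|\vPhi(\vx+s\vy)\|_2^4$ mixes $C_N^2$ with $\|\vPhi\vx\|_2^2\|\vPhi\vy\|_2^2$. With one row, these two quantities are equal, and one coefficient gives the answer.

Compared with the direct and quadratic-form proofs, this removes the analysis of coinciding indices. Compared with the joint-cumulant proof, it removes the supporting theory. The first fact also holds for quantized projections with non-Gaussian entries, but we have not determined the analogue of (\ref{qlimit:eq}) in that case.

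\section{Proofs}
\label{proof:sec}

\subsection{Reduction to one row}
\label{rows:ssec}

Let $Z_1,\ldots,Z_M$ have a common variance and a common pairwise covariance $r$. Their average $\bar Z$ satisfies
\begin{equation}
\var[\bar Z]=\frac{M\var[Z_1]+M(M-1)r}{M^2}=r+\frac{\var[Z_1]-r}{M}.
\label{affine:eq}
\end{equation}
Suppose in particular that, given the signals, the $Z_k$ are i.i.d.\ with mean $h$. Then $\E[Z_k]=\E[h]$, and $\E[Z_kZ_l]=\E[h^2]$ for $k\ne l$. Hence $r=\var[h]$, and
\begin{equation}
\E[\bar Z]=\E[h],\qquad \var[\bar Z]=\var[h]+\frac{\E[Z_1^2]-\E[h^2]}{M}.
\label{iid:eq}
\end{equation}

\subsection{Random matrices}
\label{mat:ssec}

Put $X_k=\sqrt M(\vPhi\vx)_k$ and $Y_k=\sqrt M(\vPhi\vy)_k$. Then $C_N$ is the average of the products $Z_k=X_kY_k$, which are i.i.d.\ given the signals. Fix the signals, and write $\E'$ for the expectation over $\vPhi$. For real $s$,
\[
X_1+sY_1=\sum_i\sqrt M\,\varphi_{1i}\,(x_i+sy_i)
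\]
is a sum of independent centered terms. Variances add over such a sum. So does $\cum_4$, because for independent centered $A$ and $B$ the expansions of $\E[(A+B)^4]$ and $3(\E[A^2]+\E[B^2])^2$ have the same cross term, $6\E[A^2]\E[B^2]$. Since $M\E[\varphi^2]=1/N$, we get
\begin{align*}
\E'[(X_1+sY_1)^2]&=p+2sc_N+s^2q,\\
\E'[(X_1+sY_1)^4]&=3\,(p+2sc_N+s^2q)^2+M^2\cum_4[\varphi]\sum_i(x_i+sy_i)^4 .
\end{align*}
Take the coefficient of $2s$ in the first line and that of $6s^2$ in the second:
\[
\E'[Z_1]=c_N,\qquad \E'[Z_1^2]=pq+2c_N^2+M^2\cum_4[\varphi]\sum_ix_i^2y_i^2 .
\]
The last expression is integrable, as the signals have finite fourth moments. Now (\ref{iid:eq}) with $h=c_N$ gives $\E[C_N]=\Gamma$ and (\ref{main:eq}). Rescaling $\vPhi$ gives the mean for any other value of $\E[\varphi^2]$.

The remaining statements follow by substitution. The Cauchy--Schwarz inequality gives $c_N^2\le pq$, hence (\ref{bound:eq}), and it also gives $\E[pq]\le(\E[x_0^4]\E[y_0^4])^{1/2}$. By bilinearity of the covariance, $\var[c_N]=T_N[f]$ and $\cov[p,q]=T_N[g]$. Thus
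\[
\E[c_N^2]=\Gamma^2+T_N[f],\qquad \E[pq]=P+T_N[g],\qquad \E[x_i^2y_i^2]=P+g(0),
\]
which turns (\ref{main:eq}) into (\ref{lag:eq}). For absolutely summable $u$, dominated convergence gives $NT_N[u]\to\sum_ku(k)$. Hence $NT_N[f]\to v$, $NT_M[f]\to\alpha v$ and $T_N[g]\to0$. Multiplying (\ref{lag:eq}) by $N$ then gives (\ref{limit:eq}). \hfill$\square$

\subsection{Subsampling}

Put the products $x_iy_i$ in a uniformly random order $Z_1,\ldots,Z_N$. These variables are exchangeable, and by stationarity they have mean $\Gamma$ and variance $f(0)$. The average of the first $M$ is $\cC_M$, which is therefore unbiased. By (\ref{affine:eq}), its variance is affine in $1/M$. It equals $f(0)$ at $M=1$ and $\var[c_N]$ at $M=N$. Linear interpolation, with weight
\[
\frac{1/M-1/N}{1-1/N}=\frac{\alpha-1}{N-1},
\]
gives (\ref{wor:eq}). The same argument for the products $\sign(x_i)\sign(y_i)$, whose variance is $1-\E[c^q_N]^2$, gives (\ref{qwor:eq}).

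With replacement, the draws are i.i.d.\ given the signals, with mean $c_N$. Then (\ref{iid:eq}) gives unbiasedness and (\ref{wr:eq}). \hfill$\square$

\subsection{Quantized projections}

This subsection concerns only (\ref{q:eq}) and (\ref{qlimit:eq}), and is not needed for any result of \cite{ZAMM}. We use the arcsine law \cite{VVM}: if $A$ and $B$ are centered and jointly Gaussian, with positive variances and correlation coefficient $\gamma$, then $\E[\sign(A)\sign(B)]=\frac2\pi\arcsin\gamma$.

Given the signals, the pairs $(X_k,Y_k)$ are i.i.d.\ and Gaussian, with correlation coefficient $c_N/\sqrt{pq}$. The variables $Z_k=\sign(X_k)\sign(Y_k)$ therefore have conditional mean $h_N$. Since $Z_k^2=1$, Equation (\ref{iid:eq}) becomes (\ref{q:eq}).

For the limit, put $D=(c_N-\rho,\,p-1,\,q-1)$. As a function of $D$, $h_N$ is bounded, and it is smooth near $D=0$ because $|\rho|<1$. Hence
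\begin{equation}
h_N=m+\frac{2}{\pi\sqrt{1-\rho^2}}\,\frac1N\sum_{i=1}^Nu_i+R_N,\qquad |R_N|\le K\|D\|_2^2,
\label{taylor:eq}
\end{equation}
where $K$ depends only on $\rho$. Near $D=0$ this is Taylor's formula. Elsewhere it holds because $R_N$ grows at most linearly in $D$.

For Gaussian signals, the covariance functions of the sequences $x_iy_i$, $x_i^2$, $y_i^2$ and $u_i$ are linear combinations of products of correlation functions, so they are absolutely summable. Each coordinate $Q$ of $D$ thus has variance $O(1/N)$. As a centered Gaussian quadratic form, $Q$ has the law of $\sum_j\lambda_j(G_j^2-1)$ with independent standard Gaussian $G_j$. Then $\var[Q]=2\sum_j\lambda_j^2$ and, by additivity, $\cum_4[Q]=48\sum_j\lambda_j^4\le12\var[Q]^2$. It follows that $\E[Q^4]\le15\var[Q]^2$, and so $\E[R_N^2]=O(N^{-2})$.

Since $\E[u_i]=0$, Equation (\ref{taylor:eq}) now gives
\[
\E[h_N]=m+O(1/N),\qquad N\var[h_N]\longrightarrow\frac{4}{\pi^2(1-\rho^2)}\sum_{k\in\Z}\cov[u_0,u_k].
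\]
In particular, $\E[h_N^2]\to m^2$. Substitution in (\ref{q:eq}) proves (\ref{qlimit:eq}). \hfill$\square$

\end{document}
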